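\documentclass[journal,11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\def\E{{\mathbb E}}
\def\PP{{\mathbb P}}
\def\RR{{\mathbb R}}
\def\tr{\operatorname{tr}}
\def\rank{\operatorname{rank}}
\def\sr{\operatorname{sr}}
\def\bA{\mathbf{A}}\def\bB{\mathbf{B}}\def\bE{\mathbf{E}}\def\bF{\mathbf{F}}
\def\bG{\mathbf{G}}\def\bI{\mathbf{I}}\def\bK{\mathbf{K}}\def\bM{\mathbf{M}}
\def\bN{\mathbf{N}}\def\bP{\mathbf{P}}\def\bQ{\mathbf{Q}}\def\bS{\mathbf{S}}
\def\bT{\mathbf{T}}\def\bU{\mathbf{U}}\def\bV{\mathbf{V}}\def\bW{\mathbf{W}}
\def\bX{\mathbf{X}}\def\bY{\mathbf{Y}}\def\bZ{\mathbf{Z}}
\def\bg{\mathbf{g}}\def\bu{\mathbf{u}}\def\bv{\mathbf{v}}\def\by{\mathbf{y}}\def\bz{\mathbf{z}}
\def\bSigma{\mathbf{\Sigma}}\def\bTheta{\mathbf{\Theta}}\def\bDelta{\mathbf{\Delta}}
\def\bGamma{\mathbf{\Gamma}}\def\bPhi{\mathbf{\Phi}}
\def\cM{\mathcal{M}}\def\cN{\mathcal{N}}\def\cK{\mathcal{K}}\def\cR{\mathcal{R}}\def\cS{\mathcal{S}}
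\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Maximum Likelihood Estimation of Inverse Covariances via Kronecker Product Expansions: A Square Root Law for the Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Gaussian maximum likelihood estimator (MLE) of a $pq\times pq$ inverse covariance matrix that is modeled as a sum of $r\geq2$ Kronecker products with unknown factors. No penalty or eigenvalue constraint is imposed. When $r$ is not a perfect square, we prove that the MLE exists almost surely if and only if the sample size satisfies $n\geq\lfloor\sqrt r\rfloor(p+q-\lfloor\sqrt r\rfloor)$. For a perfect square, the threshold lies between two consecutive steps of this formula. We then prove that a comparable sample size makes the MLE accurate. Suppose that the true covariance is within a factor $\kappa$ of some Kronecker product in the semidefinite order, and that $n\geq C\kappa\sqrt r(p+q)$. Then, with high probability, the Kullback--Leibler loss of the MLE is at most twice the approximation error plus $C\kappa^2r(p^2+q^2)/n$. For fixed $\kappa\geq2$, both the sample size and the rate are optimal up to constants. The proof rests on a general theorem which, under a bound on Gaussian quadratic forms, shows that maximum likelihood needs a sample size of only the square root of the model's effective dimension. The theorem also covers every linear model for the inverse covariance, with no conditioning assumption.
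\end{abstract}

\begin{IEEEkeywords}
Inverse covariance estimation, separation rank, maximum likelihood threshold, minimax rates, generic chaining.
\end{IEEEkeywords}

\section{Introduction}
A record of $q$ sensors over $p$ time steps has $d=pq$ variables, and the number $n$ of available records is often far below $d$. A standard remedy is to model the covariance as a Kronecker product of a temporal and a spatial factor. Tsiligkaridis and Hero \cite{TH} relaxed this model to a sum of $r$ Kronecker products, where $r$ is called the \emph{separation rank}. Using the rearrangement of Van Loan and Pitsianis \cite{VLP}, they constructed a penalized least squares estimator with squared Frobenius error essentially of order $r(p^2+q^2)/n$. Later work extended the least squares approach to functional data \cite{MSP} and to dimension-free bounds \cite{PR}.

The conclusion of \cite{TH} poses maximum likelihood estimation of such expansions as an open problem, for both the covariance and its inverse. This paper treats the inverse. We fit the model
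\begin{equation}\label{eq:model}
\bTheta=\bSigma^{-1}=\sum_{\gamma=1}^r\bA_\gamma\otimes\bB_\gamma ,
\end{equation}
where $\bA_\gamma\in\RR^{p\times p}$ and $\bB_\gamma\in\RR^{q\times q}$ are arbitrary and only their sum must be symmetric and positive definite. The model contains the bigraphical model \cite{Kal} for $r=2$ and the two-way Sylvester model \cite{WJH} for $r=3$. For $r=5$ it contains every stationary first-order vector autoregression.

Maximum likelihood is well understood for $r=1$. After partial results in \cite{Dut,Ros,ST,DKH}, Derksen and Makam \cite{DM} found the exact sample size at which the MLE exists. Franks, Oliveira, Ramachandran and Walter \cite{FORW} proved nearly optimal error bounds at nearly that sample size, and He and Cheng \cite{HC} sharpened their result for tensors. These sharp results use the fact that the model is the orbit of a group, which makes invariant theory and geodesic convexity available. For $r\geq2$ this structure is lost. We know of no earlier existence guarantee for (\ref{eq:model}) with $n<pq$. General error bounds for likelihood estimators \cite{Por,OB} need $n$ to be at least of the order of the number of parameters, $r(p^2+q^2)$, which exceeds $pq$.

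Our main contribution is to show that the right sample size is the \emph{square root} of the number of parameters. First, for every non-square $r\leq\min(p,q)^2$, the MLE exists almost surely if and only if
\begin{equation}\label{eq:threshold}
n\geq k(p+q-k),\qquad k=\lfloor\sqrt r\rfloor .
\end{equation}
Thus two and three terms need $p+q-1$ samples, five to eight terms need $2(p+q-2)$, and so on. For $r=k^2\geq4$ we show that the threshold lies between the values of (\ref{eq:threshold}) at $k-1$ and $k$, but we do not determine it exactly.

Second, suppose that the true covariance is within a factor $\kappa$ of a Kronecker product, whose own factors may be arbitrarily ill conditioned. For $n\geq C\kappa\sqrt r(p+q)$ we prove that, with high probability, the Kullback--Leibler loss of the MLE is at most twice the approximation error plus
\begin{equation}\label{eq:rate}
C\kappa^2\,\frac{r(p^2+q^2)}{n}.
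\end{equation}
Neither the sample size nor the rate contains a logarithm. For fixed $\kappa\geq2$ and any $r\geq2$, no estimator has a better rate, and for $n<\sqrt r(p+q)/4$ the MLE never exists.

The difficulty in (\ref{eq:rate}) is that the sample covariance is singular. If the eigenvalues of $\bTheta$ were constrained to a fixed interval, the rate would follow from strong convexity. The unconstrained likelihood instead rewards very large eigenvalues in directions nearly orthogonal to the data. We control these directions with a general result, Theorem \ref{thm:general}, that makes no use of Kronecker structure.

Section \ref{sec:notation} fixes notation. Section \ref{sec:mle} treats existence and uniqueness, and Section \ref{sec:rates} treats convergence rates. All proofs of theorems are in the appendices.

\section{Notation}\label{sec:notation}
We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\ip{\bM}{\bN}=\tr(\bM^T\bN)$. The semidefinite order is $\preceq$, and $S^d_{++}$ is the cone of positive definite $d\times d$ matrices. The letters $c,C$ denote positive absolute constants that may change from line to line.

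Coordinates of $\RR^d$, $d=pq$, are indexed by pairs $(i,j)$ with $i\leq p$ and $j\leq q$, so a vector can be read as a $p\times q$ matrix. The permutation operator $\cR:\RR^{d\times d}\to\RR^{p^2\times q^2}$ is defined by
\[
[\cR(\bM)]_{(i,i'),(j,j')}=[\bM]_{(i,j),(i',j')} .
\]
It preserves inner products. The separation rank $\sr(\bM)=\rank\cR(\bM)$ is the least number of terms in a Kronecker expansion of $\bM$ \cite{VLP}. If $\bz$ is the vector form of the matrix $\bX$, then
\begin{equation}\label{eq:rankone}
\cR(\bz\bz^T)=\bX\otimes\bX,\qquad \sr(\bz\bz^T)=(\rank\bX)^2 .
\end{equation}
Throughout, $2\leq r\leq\min(p,q)^2$ and $\cM_r=\{\bTheta\in S^d_{++}:\sr(\bTheta)\leq r\}$. We put $n_k=k(p+q-k)$ for $k\leq\min(p,q)$ and $n_k=pq$ for larger $k$.

\section{Maximum Likelihood under a Separation Rank Constraint}\label{sec:mle}
Let $\bz_1,\dots,\bz_n$ be independent $N(\mathbf0,\bSigma_0)$ vectors with $\bSigma_0\in S^d_{++}$. We do not assume that $\bSigma_0^{-1}\in\cM_r$. The MLE is any minimizer $\hat\bTheta_n$ over $\cM_r$ of
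\[
f_n(\bTheta)=\tr(\bTheta\hat\bS_n)-\log\det\bTheta,\qquad \hat\bS_n=\frac1n\sum_{t=1}^n\bz_t\bz_t^T .
\]

\begin{theorem}[Existence and uniqueness]\label{thm:exist}\leavevmode
\begin{enumerate}
\item If $n\geq n_{\lfloor\sqrt r\rfloor}$, the MLE exists with probability one.
\item Let $k=\lfloor\sqrt{r-1}\rfloor$. If $n<n_k$, the likelihood is unbounded with positive probability. If $n<k\max(p,q)$, it is unbounded for every sample.
\item If $n\geq n_{\lfloor\sqrt{2r}\rfloor}$, the MLE is unique with probability one.
\end{enumerate}
In particular, if $r$ is not a perfect square, the MLE exists with probability one if and only if $n\geq n_{\lfloor\sqrt r\rfloor}$.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:exist}.
\end{IEEEproof}

Part 2 comes from a simple obstruction. If a matrix of rank $k$, with vector form $\bv$, is orthogonal to all observations, then the likelihood diverges along $\bI+t\bv\bv^T$. Part 1 shows that no other direction of divergence does better. Its proof uses the antidiagonal rank-metric code of Roth \cite{Roth}, also found in \cite{CMW}. Minimum rank is not multiplicative for tensor products of matrix spaces in general \cite{CHLMW}, but it is for this code.

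Parts 1 and 3 use only that the sample has a joint density. As an illustration, the NCEP wind experiment of \cite{TH} has $p=8$, $q=100$ and $n=228$. The unstructured MLE would need $800$ samples. Since $n_2=212$, the MLE in (\ref{eq:model}) exists almost surely for $r\leq8$ and is unique for $r\leq4$. Since $228<300$, it never exists for $r\geq10$.

\section{High Dimensional Consistency of the MLE}\label{sec:rates}
We measure error by Stein's loss
\[
L(\bTheta)=\tr(\bTheta\bSigma_0)-\log\det(\bTheta\bSigma_0)-d ,
\]
which equals $2\,\mathrm{KL}\big(N(\mathbf0,\bSigma_0)\,\|\,N(\mathbf0,\bTheta^{-1})\big)$.

We begin with an arbitrary model $\cM\subset S^d_{++}$ and a comparison point $\bTheta_*\in\cM$. Let $\cS$ be the union of the line segments from $\bTheta_*$ to the points of $\cM$. For $s\geq1$ define
\begin{equation}\label{eq:zeta}
\zeta_s=\sup_{\bTheta\neq\bTheta'\in\cS}
\frac{\big|\ip{\bTheta-\bTheta'}{\sum_{t=1}^s(\bz_t\bz_t^T-\bSigma_0)}\big|}
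{\|\bSigma_0^{1/2}(\bTheta-\bTheta')\bSigma_0^{1/2}\|_F}.
\end{equation}

\begin{theorem}[Square root law]\label{thm:general}
Let $D\geq1$ satisfy $\E\zeta_s\leq\sqrt{sD}$ for $s=1,\dots,n$, and let $n\geq C\sqrt D$. With probability at least $1-\PP(\zeta_n>\sqrt{nD})-Ce^{-cn}$, every $\bTheta\in\cM$ with $f_n(\bTheta)\leq f_n(\bTheta_*)$ satisfies
\[
L(\bTheta)\leq2L(\bTheta_*)+\frac{CD}{n}.
\]
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:general}. The main step is Lemma \ref{lem:key} in Appendix \ref{app:key}.
\end{IEEEproof}

The number $D$ is an effective dimension. It is essential that the hypothesis also holds for small $s$. For example, the model $\{\bI+\bv\bv^T\}$ has only $d$ parameters, but its likelihood is unbounded when $n<d$. At $\bSigma_0=\bI$ its $\zeta_1$ is of order $d$, which forces $D$ to be of order $d^2$. In the proof, the bound on $\zeta_s$ controls the complexity of the eigenvectors numbered $s$ to $2s$.

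\begin{corollary}[Linear models]\label{cor:linear}
Let $\cM\neq\emptyset$ be the intersection of $S^d_{++}$ with a linear space of dimension $D_0$. Let $\delta\in(0,1)$ and $n\geq C\sqrt{D_0/\delta}$. For every $\bSigma_0$, with probability at least $1-\delta-Ce^{-cn}$, the MLE over $\cM$ exists and has loss at most $2\min_{\cM}L+CD_0/(\delta n)$.
\end{corollary}
\begin{IEEEproof}
After whitening, $\zeta_s$ is at most the norm of the projection of a centered Wishart matrix onto a space of dimension $D_0$. Hence $\E\zeta_s^2\leq2sD_0$. Apply Theorem \ref{thm:general} with $D=2D_0/\delta$ and Markov's inequality. The MLE exists because the sublevel sets of $L$ are compact in $S^d_{++}$.
\end{IEEEproof}

The corollary includes Gaussian graphical models with a given graph, whose existence thresholds are studied in \cite{Uhler,GS}. The unstructured model shows that the order $\sqrt{D_0}$ cannot be lowered in general.

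\subsection{Operator Norm Bound for the Permuted Sample Covariance at All Sample Sizes}
To apply Theorem \ref{thm:general} to $\cM_r$ we need a bound that remains sharp down to a single observation. The bound of \cite[Thm.~3]{TH} has an extra term when the sample size is below $p^2+q^2$. A moment comparison of Pisier \cite[Sec.~16]{Pisier}, also used in \cite{FORW}, removes that term.

\begin{lemma}\label{lem:op}
For every $s\geq1$, and with $l=p+q$,
\[
\bigg(\E\Big\|\cR\Big(\sum_{t=1}^s(\bz_t\bz_t^T-\bSigma_0)\Big)\Big\|_2^{2l}\bigg)^{1/(2l)}\leq C\|\bSigma_0\|_2\sqrt s\,(p+q).
\]
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:op}.
\end{IEEEproof}

\subsection{High Dimensional Convergence Rate for the MLE}
We say that $\bSigma_0$ is \emph{within a factor $\kappa$ of a Kronecker product} if
\begin{equation}\label{eq:kappa}
\kappa^{-1}\bA\otimes\bB\preceq\bSigma_0\preceq\bA\otimes\bB
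\quad\text{for some }\bA\in S^p_{++},\ \bB\in S^q_{++}.
\end{equation}
The condition number of $\bSigma_0$ is always a valid $\kappa$, but the best $\kappa$ can be much smaller. The MLE uses no knowledge of $\bA$, $\bB$ or $\kappa$.

\begin{theorem}\label{thm:rate}
Assume (\ref{eq:kappa}) and $n\geq C\kappa\sqrt r(p+q)$. With probability at least $1-e^{-(p+q)}$, the MLE over $\cM_r$ exists, is unique, and satisfies
\begin{equation}\label{eq:oracle}
L(\hat\bTheta_n)\leq2\min_{\bTheta\in\cM_r}L(\bTheta)+C\kappa^2\,\frac{r(p^2+q^2)}{n}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:rate}.
\end{IEEEproof}

For bounded $\kappa$ the sample size is optimal for maximum likelihood. Indeed $\lfloor\sqrt{r-1}\rfloor\geq\sqrt r/2$, so by Theorem \ref{thm:exist} the likelihood is always unbounded when $n<\sqrt r(p+q)/4$. A standard testing argument shows that the rate is optimal among all estimators.

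\begin{theorem}\label{thm:lower}
Let $n\geq\sqrt r(p+q)$. For every estimator $\tilde\bTheta$ with values in $S^d_{++}$, there is a $\bSigma_0$ with $\bSigma_0^{-1}\in\cM_r$ and condition number at most $2$ such that
\[
\PP\Big(L(\tilde\bTheta)\geq c\,\frac{r(p^2+q^2)}{n}\Big)\geq\frac14 .
\]
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:lower}.
\end{IEEEproof}

\subsection{Approximation Error}
The first term of (\ref{eq:oracle}) vanishes for the autoregressive example of \cite{TH}. Let $\by_t=\bPhi\by_{t-1}+\mathbf e_t$ be stationary in $\RR^q$, with independent $N(\mathbf0,\bQ)$ innovations, $\bQ\succ0$, and marginal covariance $\mathbf C$. Let $\bz$ stack $p$ consecutive values, and let $\bT$ be the $p\times p$ lower shift matrix. Factoring the density over time gives
\[
\bSigma_0^{-1}=(\bI-\bT\bT^T)\otimes\mathbf C^{-1}+\bT\bT^T\otimes\bQ^{-1}+\bT^T\bT\otimes\bPhi^T\bQ^{-1}\bPhi-\bT\otimes\bQ^{-1}\bPhi-\bT^T\otimes\bPhi^T\bQ^{-1}.
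\]
Five terms therefore represent the inverse exactly. By comparison, the covariance approximation in \cite[Thm.~5]{TH} uses a number of terms that grows with the dimensions, the accuracy and the correlation time.

If $u=\|\bQ^{-1/2}\bPhi\bQ^{1/2}\|_2<1$, the spectral density of the process gives $(1+u)^{-2}\bI\otimes\bQ\preceq\bSigma_0\preceq(1-u)^{-2}\bI\otimes\bQ$. So Theorem \ref{thm:rate} applies to independent windows with $\kappa=(1+u)^2/(1-u)^2$.

\section{Conclusion}
For inverse covariances of separation rank $r\geq2$, the MLE begins to exist at a sample size of order $\sqrt r(p+q)$, and we found the exact threshold for all non-square $r$. When the truth is within a fixed factor of a Kronecker product, a constant multiple of that sample size already gives the minimax rate.

Several questions remain. The exact threshold at perfect squares is open. We do not know whether the dependence on $\kappa$ in Theorem \ref{thm:rate} can be removed, as it can for linear models. Our results concern the global maximizer of a nonconvex problem, and we give no polynomial time algorithm for finding it. Finally, they do not cover the other half of the question in \cite{TH}, where the covariance itself is expanded.

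\appendices

\section{Proof of Theorem \ref{thm:exist}}\label{app:exist}
Write $\bZ=[\bz_1,\dots,\bz_n]$.

\begin{lemma}\label{lem:generic}
Let $n\geq n_k$. There is an open set of full Lebesgue measure in $\RR^{d\times n}$ on which every nonzero symmetric $\bK$ with $\bK\bZ=\mathbf0$ has $\sr(\bK)\geq(k+1)^2$.
\end{lemma}
\begin{IEEEproof}
We may assume $k\leq\min(p,q)$. Over $\mathbb C$, the nonzero symmetric $\bK$ with $\rank\cR(\bK)<(k+1)^2$ form a projective variety. By projective elimination \cite[Ch.~8]{CLO}, the set of $\bZ\in\mathbb C^{d\times n}$ annihilated by some such $\bK$ is Zariski closed. If it is not the whole space, its real points form a closed null set. It therefore suffices to exhibit one $\bZ$ outside it.

Let $\ell_u$ be the length of the antidiagonal $\{(i,j):i+j=u\}$. For each $u$, consider the linear conditions
\begin{equation}\label{eq:code}
\sum_{i+j=u}i^{\,a}\,v_{(i,j)}=0,\qquad 0\leq a<\min(k,\ell_u).
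\end{equation}
The sum $\sum_u\max(\ell_u-k,0)$ counts the positions $(i,j)$ for which $(i+k,j-k)$ is also a position, so it equals $(p-k)(q-k)$. Hence there are $pq-(p-k)(q-k)=n_k$ conditions. Let the columns of $\bZ$ be their coefficient vectors, padded with zero columns. By the Vandermonde determinant, a solution of (\ref{eq:code}) has either no nonzero entry or at least $k+1$ nonzero entries on each antidiagonal.

Let $\bK\neq\mathbf0$ be symmetric with $\bK\bZ=\mathbf0$. All its rows and columns satisfy (\ref{eq:code}). Let $(u,u')$ be the lexicographically largest value of $(i+j,i'+j')$ over the nonzero entries $K_{(i,j),(i',j')}$, and put
\[
\Omega=\{(i,i'):K_{(i,u-i),(i',u'-i')}\neq0\}.
\]
Every nonempty row and every nonempty column of the pattern $\Omega$ has at least $k+1$ elements. Thus $|\Omega|\geq(k+1)^2$.

Take the submatrix of $\cR(\bK)$ with rows $(i,i')\in\Omega$ and columns $(u-l,u'-l')$ for $(l,l')\in\Omega$. Its entry $K_{(i,u-l),(i',u'-l')}$ lies on the antidiagonals $(u+i-l,\,u'+i'-l')$. This entry is zero when $(i,i')$ is lexicographically larger than $(l,l')$, and nonzero when the two are equal. The submatrix is therefore triangular and invertible, and $\rank\cR(\bK)\geq(k+1)^2$.
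\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:exist}]
1) \emph{Existence.} Take $k=\lfloor\sqrt r\rfloor$, so that $r<(k+1)^2$, and take $\bZ$ as in Lemma \ref{lem:generic}. For $\bK\succeq0$, the equality $\tr(\bK\hat\bS_n)=0$ forces $\bK\bZ=\mathbf0$. So $\tr(\bK\hat\bS_n)$ has a positive minimum $a$ on the compact set $\{\bK\succeq0:\tr\bK=1,\ \sr(\bK)\leq r\}$. On $\cM_r$ we obtain
\begin{equation}\label{eq:coercive}
f_n(\bTheta)\geq a\tr\bTheta-\log\det\bTheta .
\end{equation}
The right side has compact sublevel sets in $S^d_{++}$, and $\cM_r$ is relatively closed. Hence the minimum is attained.

2) \emph{Unboundedness.} Suppose that $\bv\neq\mathbf0$ has rank at most $k$ as a $p\times q$ matrix and that $\bv^T\bZ=\mathbf0$. By (\ref{eq:rankone}), $\bI+t\bv\bv^T$ has separation rank at most $k^2+1\leq r$. Moreover
\[
f_n(\bI+t\bv\bv^T)=\tr\hat\bS_n-\log(1+t\|\bv\|_2^2)\to-\infty\qquad(t\to\infty).
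\]
If $n<k\max(p,q)$, such a $\bv$ can be found among the matrices supported on $k$ fixed rows or on $k$ fixed columns.

Now let $n<n_k$, and fix $\bv_0$ of rank $k$. The matrices of rank $k$ form a manifold of dimension $n_k$. Choose $\bz_1,\dots,\bz_n$ linearly independent, tangent to this manifold at $\bv_0$, and orthogonal to $\bv_0$. Then $\bv\mapsto\bZ^T\bv$ is a submersion at $\bv_0$ and vanishes there. By the implicit function theorem, it has a zero on the manifold for every nearby $\bZ$. This open set of samples has positive probability.

3) \emph{Uniqueness.} Let $\mathcal G$ be the open set of Lemma \ref{lem:generic} for $k=\lfloor\sqrt{2r}\rfloor$. On a closed ball in $\mathcal G$, (\ref{eq:coercive}) holds with a common $a>0$, so all minimizers lie in one compact set. The function $g(\bZ)=\min_{\cM_r}f_n$ is therefore locally Lipschitz on $\mathcal G$. By Rademacher's theorem it is differentiable almost everywhere.

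Let $\bZ$ be a point of differentiability and let $\bTheta$ be a minimizer there. As a function of the data, $f_n(\bTheta)$ lies above $g$ and touches it at $\bZ$. Hence $\nabla g(\bZ)=2\bTheta\bZ/n$. Any two minimizers thus satisfy $(\bTheta-\bTheta')\bZ=\mathbf0$. Since $\sr(\bTheta-\bTheta')\leq2r<(k+1)^2$, they are equal.
\end{IEEEproof}

\section{Lemma \ref{lem:key}}\label{app:key}
Let $\bg_1,\bg_2,\dots$ be independent $N(\mathbf0,\bI_d)$ vectors, and put $\bW_s=\sum_{t\leq s}(\bg_t\bg_t^T-\bI)$. For a symmetric $\bDelta$ with eigenvalues $\lambda_i$, define
\[
H(\bDelta)=\sum_i\min(\lambda_i^2,|\lambda_i|).
\]

\begin{lemma}[One-sided deviation bound]\label{lem:key}
For every $\epsilon\in(0,1)$ there is a $c_\epsilon\in(0,1)$ with the following property. Let $\Lambda\geq1$ and $\max(\Lambda,\sqrt D)\leq c_\epsilon n$. Let $\cK$ be a set of symmetric matrices with $\bDelta\succeq-\bI$ and $H(\bDelta)\leq\Lambda$ for all $\bDelta\in\cK$. Put
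\[
\xi_s=\sup_{\bDelta\neq\bDelta'\in\cK}\frac{|\ip{\bDelta-\bDelta'}{\bW_s}|}{\|\bDelta-\bDelta'\|_F},
\]
and assume $\E\xi_s\leq\sqrt{sD}$ for $s\leq n$. Then, with probability at least $1-Ce^{-c_\epsilon n}$,
\[
-\ip{\bDelta}{\bW_n}\leq\epsilon n\Lambda+C\sqrt\Lambda\,\xi_n\qquad\text{for all }\bDelta\in\cK .
\]
\end{lemma}

The proof bounds a Gaussian width in terms of itself, in the spirit of van Handel's contraction principle \cite{vH}. It also uses the fact, familiar from \cite{Oli}, that positive quadratic forms have better lower tails than upper tails. We need the following standard results.

\begin{enumerate}
\item[(F1)] A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean, or its median, by $t$ with probability at most $e^{-t^2/2}$. The same holds for downward deviations. The mean and median differ by at most $1$.
\item[(F2)] If $\bM$ is symmetric, $\theta\geq0$ and $\bM\preceq\theta\bI$, then
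\[
\PP\big(\ip{\bM}{\bW_s}>2\|\bM\|_F\sqrt{sx}+2\theta x\big)\leq e^{-x}.
\]
This follows as in \cite[Lemma 1]{LM} from $-ta-\frac12\log(1-2ta)\leq t^2a^2/(1-2t\theta)$, valid for $a\leq\theta$, $t\geq0$ and $2t\theta<1$.
\item[(F3)] Let $T$ be a finite subset of a Euclidean space and let $w=\E\max_{x\in T}\ip{x}{\bg}$. If $T$ is $\rho$-separated, then $\rho\sqrt{\log|T|}\leq Cw$ (Sudakov's inequality). There are nonempty $T_l\subset T$ with $|T_l|\leq2^{2^l}$ and $\max_{x\in T}\sum_{l\geq0}2^{l/2}\operatorname{dist}(x,T_l)\leq Cw$ (Talagrand's majorizing measure theorem). See \cite[Ch.~2]{Tal}.
\item[(F4)] $\|(\bV\bV^T)^{1/2}-(\bU\bU^T)^{1/2}\|_F\leq\sqrt2\,\|\bV-\bU\|_F$ \cite{AY}.
\item[(F5)] The extreme singular values of an $a\times b$ standard Gaussian matrix with $a\geq b$ satisfy $\E\sigma_{\min}\geq\sqrt a-\sqrt b$ and $\E\sigma_{\max}\leq\sqrt a+\sqrt b$ \cite{DS}.
\end{enumerate}

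\begin{IEEEproof}[Proof of Lemma \ref{lem:key}]
1) \emph{Reduction to a finite set.} For $\bDelta\in\cK$, write $\bDelta=\bP+\bF$, where $\bP$ is the positive part of $\bDelta-\bI$. The assumptions give
\begin{equation}\label{eq:PF}
\tr\bP\leq\Lambda,\quad\rank\bP\leq\Lambda,\quad\|\bF\|_2\leq1,\quad\|\bF\|_F^2\leq\Lambda,\quad\|\bDelta\|_F\leq2\Lambda .
\end{equation}
Let $2^J\leq\Lambda<2^{J+1}$ and $m=2^{J+1}-1$. Fix an eigendecomposition $\bP=\sum_i\mu_i\bu_i\bu_i^T$ with $\mu_1\geq\mu_2\geq\cdots$. Define the $d\times m$ matrix
\[
\bV=[\mu_1\bu_1,\dots,\mu_m\bu_m],
\]
with zero columns beyond the rank of $\bP$. For $0\leq j\leq J$, block $j$ consists of the indices $2^j\leq i<2^{j+1}$. Let $\bV_j$ be the corresponding columns of $\bV$, and let $\tau_j$ be the sum of the corresponding $\mu_i$. Since the $\mu_i$ decrease,
\begin{equation}\label{eq:blocks}
\sum_j\tau_j\leq\Lambda,\qquad\sum_j2^{j/2}\|\bV_j\|_F\leq\sum_j2^j\mu_{2^j}\leq3\Lambda .
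\end{equation}
Primes will mark the same objects for another matrix $\bDelta'$. Since $\bP=(\bV\bV^T)^{1/2}$, (F4) gives
\begin{equation}\label{eq:dist}
\|\bDelta-\bDelta'\|_F\leq\sqrt2\,\|\bV-\bV'\|_F+2\sqrt\Lambda .
\end{equation}

Let $\alpha\geq1$ be an absolute constant, to be fixed in step 2. Let $\cN\subset\cK$ be a maximal set with $\|\bV-\bV'\|_F>\alpha\sqrt\Lambda$ for distinct members. It is finite, because $\|\bV\|_F\leq\Lambda$. By (\ref{eq:dist}), each member of $\cK$ is within $4\alpha\sqrt\Lambda$ of $\cN$ in Frobenius norm. It therefore suffices to prove, with the stated probability, that
\begin{equation}\label{eq:goal}
-\ip{\bDelta}{\bW_n}\leq\epsilon n\Lambda\qquad\text{for all }\bDelta\in\cN .
\end{equation}

Let $\bG$ be an auxiliary $d\times m$ standard Gaussian matrix. Put $w=\E\max_{\cN}\ip{\bV}{\bG}$ and $h=\log|\cN|$. Apply (F3) to the matrices $\bV$, obtaining sets $\cN_l\subset\cN$. For $\bDelta\in\cN$, choose $\bDelta^{(l)}\in\cN_l$ whose matrix $\bV^{(l)}$ is nearest to $\bV$, and put $e_l=\|\bV-\bV^{(l)}\|_F$. Then
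\begin{equation}\label{eq:mm}
\sqrt{\Lambda h}\leq\frac{Cw}{\alpha},\qquad\sum_{l\geq0}2^{l/2}e_l\leq Cw .
\end{equation}

2) \emph{The width bound.} Let $\sigma=2^a$ be the least power of two with $\sigma\geq\max(\Lambda,\sqrt D)$. We show that
\begin{equation}\label{eq:width}
w\leq C\Lambda\sqrt\sigma,\qquad h\leq C\Lambda\sigma .
\end{equation}
Until $\alpha$ is fixed, no constant depends on it.

Put $\theta_j=2^{(j-J)/2}$. Then $\theta_j\leq1$, $\sum_j\theta_j\leq4$ and $2^j\leq\theta_j^2\Lambda$. Write $\bF=\bE_j-\bN_j$, where $-\bN_j$ is the spectral part of $\bF$ with eigenvalues below $-\theta_j$. By (\ref{eq:PF}),
\[
\mathbf0\preceq\bN_j\preceq\bI,\qquad\tr\bN_j\leq\Lambda/\theta_j,\qquad-\bE_j\preceq\theta_j\bI,\qquad\|\bE_j\|_F^2\leq\Lambda .
\]
Let $\bG_j$ be block $j$ of $\bG$, and put $\bY_j=\bG_j\bG_j^T-2^j\bI$. This matrix has the law of $\bW_{2^j}$. The Cauchy--Schwarz inequality and $\mu_i\bu_i\bu_i^T\preceq\bP$ give
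\begin{equation}\label{eq:cs}
\ip{\bV_j}{\bG_j}\leq\sqrt{\tau_j}\,\ip{\bP}{\bG_j\bG_j^T}^{1/2}.
\end{equation}
Fix $j$ and $\bDelta'\in\cN$. Since $\bP=\bDelta-\bE_j+\bN_j$,
\begin{equation}\label{eq:expand}
\ip{\bP}{\bG_j\bG_j^T}\leq2^j\Lambda+\ip{\bDelta'}{\bY_j}+\ip{\bDelta-\bDelta'}{\bY_j}-\ip{\bE_j}{\bY_j}+\|\bN_j^{1/2}\bG_j\|_F^2 .
\end{equation}
Each of the following bounds holds with probability at least $0.9$, simultaneously for all $\bDelta\in\cN$:
\begin{align*}
\ip{\bDelta'}{\bY_j}&\leq C2^{j/2}\Lambda,\\
\ip{\bDelta-\bDelta'}{\bY_j}&\leq C2^{j/2}\sigma\|\bDelta-\bDelta'\|_F,\\
-\ip{\bE_j}{\bY_j}&\leq2\sqrt{2^j\Lambda(h+3)}+2\theta_j(h+3)\leq C\theta_j(\Lambda^2+h).
\end{align*}
The first is Chebyshev's inequality. The second is Markov's inequality with the hypothesis at $s=2^j$. The third is (F2) with a union bound.

Also $2^j\Lambda\leq\theta_j\Lambda^2$. So (\ref{eq:cs}) and (\ref{eq:expand}) show that, with probability at least $0.7$, all $\bDelta\in\cN$ satisfy
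\begin{equation}\label{eq:median}
\ip{\bV_j}{\bG_j}-\sqrt{\tau_j}\,\|\bN_j^{1/2}\bG_j\|_F-\sqrt{\tau_j\,\beta_j(\bDelta,\bDelta')}\leq0,
\end{equation}
where
\[
\beta_j(\bDelta,\bDelta')=C\theta_j(\Lambda^2+h)+C2^{j/2}\sigma\|\bDelta-\bDelta'\|_F .
\]

Next we make this uniform in $\bDelta'$. The left side of (\ref{eq:median}) is a Lipschitz function of $\bG_j$ with constant $K_j=\|\bV_j\|_F+\sqrt{\tau_j}$, and it vanishes if $\tau_j=0$. Divide it by $K_j$ and maximize over those $\bDelta\in\cN$ with $\tau_j>0$. The result is $1$-Lipschitz and has median at most zero. By (F1), it exceeds $3\sqrt{2^j\sigma}$ with probability at most $\exp(-4.5\cdot2^{j+a})$. Take a union bound over $j$ and $\bDelta'\in\cN_{j+a}$. With probability at least $0.9$, for all $\bDelta\in\cN$ and all $j$,
\begin{equation}\label{eq:uniform}
\ip{\bV_j}{\bG_j}\leq\sqrt{\tau_j}\,\|\bN_j^{1/2}\bG_j\|_F+\sqrt{\tau_j\,\beta_j(\bDelta,\bDelta^{(j+a)})}+3\sqrt{2^j\sigma}\,K_j .
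\end{equation}

We bound the three terms after summing over $j$. The function $\bG\mapsto(\sum_j\|\bN_j^{1/2}\bG_j\|_F^2)^{1/2}$ is $1$-Lipschitz, and its second moment is at most $\sum_j2^j\Lambda/\theta_j\leq4\Lambda^2$. By (F1), with probability at least $0.9$ it is at most $C(\Lambda+\sqrt h)$ for all $\bDelta\in\cN$. By (\ref{eq:dist}) and (\ref{eq:mm}),
\[
\sum_j\beta_j(\bDelta,\bDelta^{(j+a)})\leq C\big(\Lambda^2+h+\sqrt\sigma\,w+\sigma\Lambda\big).
\]
By (\ref{eq:blocks}), $\sum_j2^{j/2}K_j\leq3\Lambda+\sqrt{m\Lambda}\leq5\Lambda$.

Sum (\ref{eq:uniform}) over $j$, and use the Cauchy--Schwarz inequality with $\sum_j\tau_j\leq\Lambda\leq\sigma$. With probability at least $0.8$,
\[
\max_{\cN}\ip{\bV}{\bG}\leq C\Big(\Lambda\sqrt\sigma+\sqrt{\Lambda h}+(\Lambda\sqrt\sigma\,w)^{1/2}\Big).
\]
The left side is $\Lambda$-Lipschitz in $\bG$, so its mean is within $\Lambda$ of its median. With (\ref{eq:mm}) we obtain
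\[
w\leq C\Lambda\sqrt\sigma+\frac{Cw}{\alpha}+C(\Lambda\sqrt\sigma\,w)^{1/2}.
\]
Fix $\alpha$ so that the middle term is at most $w/2$. Since $w$ is finite, $w\leq C\Lambda\sqrt\sigma$. The bound on $h$ follows from (\ref{eq:mm}), and (\ref{eq:width}) is proved.

3) \emph{The bounded part.} Let $\eta\in(0,1/4)$ be chosen below, and set $c_\epsilon=\eta^2/4$. Let $\nu=2^b$ be the power of two with $\eta n/2<\nu\leq\eta n$. Then $\sigma\leq\eta\nu$ and $m\leq\eta n$.

Apply (F2) to $-\bF$ with $\theta=1$ and $x=h+\eta n\Lambda$. By (\ref{eq:width}), $x\leq C\eta n\Lambda$. With probability at least $1-e^{-\eta n}$,
\begin{equation}\label{eq:Fpart}
-\ip{\bF}{\bW_n}\leq C\sqrt\eta\,n\Lambda\qquad\text{for all }\bDelta\in\cN .
\end{equation}

4) \emph{The positive part.} Let $\bGamma=[\bg_1,\dots,\bg_n]$. We have $\|\bGamma^T\bV\|_*\leq\sum_i\mu_i\|\bGamma^T\bu_i\|_2$, and $y^2\geq2\sqrt n\,y-n$ for all real $y$. Hence
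\begin{equation}\label{eq:linearize}
-\ip{\bP}{\bW_n}\leq2\sqrt n\,\big(\sqrt n\tr\bP-\|\bGamma^T\bV\|_*\big).
\end{equation}
We bound the nuclear norm from below along a chain that adds one block at each level. For $j\geq0$, let $\bU_j$ consist of the blocks of $\bV^{(j+b)}$ with index at most $j$. Let $\tilde\bU_j$ consist of those with index less than $j$. Thus $\tilde\bU_0$ is empty, and $\tilde\bU_j=\bU_j$ for $j>J$. Since $e_l\to0$ and $\cN$ is finite, $\bU_j=\bV$ for large $j$.

First consider the change of approximant. For $j\geq1$, the matrix $\bM=\tilde\bU_j-\bU_{j-1}$ has fewer than $2^j$ columns, and $\|\bM\|_F\leq e_{j+b}+e_{j+b-1}$. As $\bDelta$ varies, $\bM$ takes at most $\exp(1.5\cdot2^j\nu)$ values. The function $\|\bGamma^T\bM\|_*$ has mean at most $\sqrt{2^jn}\,\|\bM\|_F$ and Lipschitz constant $\|\bM\|_F$. Apply (F1) with $t=3\sqrt{2^j\nu}$. Outside an event of probability $\exp(-3\cdot2^j\nu)$, all $\bDelta\in\cN$ satisfy
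\begin{equation}\label{eq:move}
\|\bGamma^T\tilde\bU_j\|_*\geq\|\bGamma^T\bU_{j-1}\|_*-4\sqrt{2^jn}\,(e_{j+b}+e_{j+b-1}).
\end{equation}

Next consider appending the block $\bar\bV_j=\bV_j^{(j+b)}$, for $j\leq J$. Let $\bQ$ be the projection in $\RR^n$ onto the orthogonal complement of the columns of $\bGamma^T\tilde\bU_j$. The nuclear norm of a block matrix is at least the sum of the nuclear norms of its diagonal blocks. Therefore
\[
\|\bGamma^T\bU_j\|_*\geq\|\bGamma^T\tilde\bU_j\|_*+\|\bQ\bGamma^T\bar\bV_j\|_* .
\]
The columns of $\bV^{(j+b)}$ are orthogonal, so $\bGamma^T\bar\bV_j$ is independent of $\bQ$. It is a standard Gaussian matrix with its columns multiplied by the column norms of $\bar\bV_j$. Also $\rank\bQ\geq n-m$. By (F5), the last term has conditional mean at least $(\sqrt n-2\sqrt m)\|\bar\bV_j\|_*$. Its Lipschitz constant is $\|\bar\bV_j\|_F$. Apply (F1) and a union bound over $\cN_{j+b}$. Outside an event of probability $\exp(-3\cdot2^j\nu)$, all $\bDelta\in\cN$ satisfy
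\begin{equation}\label{eq:append}
\|\bGamma^T\bU_j\|_*\geq\|\bGamma^T\tilde\bU_j\|_*+(\sqrt n-2\sqrt m)\|\bar\bV_j\|_*-3\sqrt{2^j\nu}\,\|\bar\bV_j\|_F .
\end{equation}

Now $\|\bar\bV_j\|_*\geq\tau_j-2^{j/2}e_{j+b}$ and $\|\bar\bV_j\|_F\leq\|\bV_j\|_F+e_{j+b}$. By (\ref{eq:mm}) and (\ref{eq:width}),
\[
\sum_{j\geq0}2^{j/2}e_{j+b}\leq\frac{Cw}{\sqrt\nu}\leq C\sqrt\eta\,\Lambda .
\]
Sum (\ref{eq:move}) and (\ref{eq:append}) over $j$, and use (\ref{eq:blocks}). With probability at least $1-Ce^{-\eta n}$,
\[
\|\bGamma^T\bV\|_*\geq\sqrt n\,\big(\tr\bP-C\sqrt\eta\,\Lambda\big)\qquad\text{for all }\bDelta\in\cN .
\]
Together with (\ref{eq:linearize}) and (\ref{eq:Fpart}), this gives $-\ip{\bDelta}{\bW_n}\leq C\sqrt\eta\,n\Lambda$ on $\cN$. Choosing $\eta$ with $C\sqrt\eta\leq\epsilon$ proves (\ref{eq:goal}).
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:general}}\label{app:general}
\begin{IEEEproof}
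Put $\bg_t=\bSigma_0^{-1/2}\bz_t$ and $\bDelta(\bTheta)=\bSigma_0^{1/2}\bTheta\bSigma_0^{1/2}-\bI$. Then $\bDelta(\bTheta)\succ-\bI$ and
\begin{equation}\label{eq:basic}
f_n(\bTheta)-f_n(\bSigma_0^{-1})=L(\bTheta)+\frac1n\ip{\bDelta(\bTheta)}{\bW_n}.
\end{equation}
For $x>-1$ we have $x-\log(1+x)\geq\frac14\min(x^2,|x|)$. Hence $H(\bDelta(\bTheta))\leq4L(\bTheta)$.

Let $R=2L(\bTheta_*)+C_1D/n$, where $C_1$ is a large absolute constant. We work on the event $\zeta_n\leq\sqrt{nD}$. Suppose that some $\bTheta\in\cM$ has $f_n(\bTheta)\leq f_n(\bTheta_*)$ and $L(\bTheta)>R$. The segment from $\bTheta_*$ to $\bTheta$ contains a point $\bTheta_1\in\cS$ with $L(\bTheta_1)=R$. By convexity, $f_n(\bTheta_1)\leq f_n(\bTheta_*)$. Write $\bDelta_1=\bDelta(\bTheta_1)$ and $\bDelta_*=\bDelta(\bTheta_*)$. Then (\ref{eq:basic}) gives
\begin{equation}\label{eq:contra}
\frac R2\leq-\frac1n\ip{\bDelta_1-\bDelta_*}{\bW_n}.
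\end{equation}

Suppose first that $4R\leq1$. Then $\bDelta_1$ and $\bDelta_*$ have Frobenius norm at most $2\sqrt R$. The right side of (\ref{eq:contra}) is at most $4\sqrt{RD/n}$, which is less than $R/2$ if $C_1>64$. This is a contradiction.

Suppose now that $4R>1$. Take $\epsilon=1/32$, $\Lambda=\min(4R,c_\epsilon n)$ and $T=4R/\Lambda\geq1$. Define the deterministic set
\[
\cK=\{\bDelta(\bTheta)/T:\bTheta\in\cS,\ L(\bTheta)\leq R\}.
\]
We have $H(\bDelta/T)\leq H(\bDelta)/T$ and $\xi_s\leq\zeta_s$. So Lemma \ref{lem:key} applies once $n\geq C\sqrt D$ with $C$ large. With probability at least $1-Ce^{-cn}$, it yields
\[
-\frac1n\ip{\bDelta_1}{\bW_n}\leq4R\Big(\epsilon+C\sqrt{\frac{D}{n\Lambda}}\Big)\leq\frac R4 .
\]
The last inequality holds because $D/(n\Lambda)\leq\max\{1/(4C_1),\,D/(c_\epsilon n^2)\}$, which is small when $C_1$ and $n/\sqrt D$ are large.

Finally, $\|\bDelta_*\|_F\leq8R$ as in (\ref{eq:PF}). By (F2) with $x=cn$, we have $\ip{\bDelta_*}{\bW_n}<nR/4$ with probability at least $1-e^{-cn}$. These two bounds contradict (\ref{eq:contra}).
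\end{IEEEproof}

\section{Proof of Lemma \ref{lem:op}}\label{app:op}
\begin{IEEEproof}
We may assume $\|\bSigma_0\|_2=1$. Let $\bX_t$ be the matrix form of $\bz_t$, and let $\bX_t'$ be an independent copy. By (\ref{eq:rankone}) and Jensen's inequality, it suffices to bound the $2l$th moment of the spectral norm of
\[
\sum_t(\bX_t\otimes\bX_t-\bX_t'\otimes\bX_t')=\sum_t(\bY_t\otimes\bY_t'+\bY_t'\otimes\bY_t).
\]
Here $\bY_t=(\bX_t+\bX_t')/\sqrt2$ and $\bY_t'=(\bX_t-\bX_t')/\sqrt2$ are independent copies of $\bX_t$. Adding independent Gaussians with covariance $\bI-\bSigma_0$ turns them into standard Gaussian matrices $\bG_t,\bG_t'$. By the triangle inequality and Jensen's inequality, it suffices to bound $\bM=\sum_{t\leq s}\bG_t\otimes\bG_t'$.

For a word $\omega\in\{1,\dots,s\}^{2l}$, put
\[
a_\omega=\E\tr(\bG_{\omega_1}\bG_{\omega_2}^T\cdots\bG_{\omega_{2l-1}}\bG_{\omega_{2l}}^T),\qquad a=\E\tr(\bG_1\bG_1^T)^l .
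\]
Each $a_\omega$ is nonnegative, being a sum of expectations of monomials in independent standard Gaussians. H\"older's inequality gives $a_\omega\leq a$. Since $\sum_t\bG_t$ has the law of $\sqrt s\,\bG_1$, we also have $\sum_\omega a_\omega=s^la$. Therefore
\[
\E\|\bM\|_2^{2l}\leq\E\tr(\bM\bM^T)^l=\sum_\omega a_\omega^2\leq s^la^2 .
\]
By (F1) and (F5), $a^{1/l}\leq p^{1/l}(\sqrt p+\sqrt q+C\sqrt l)^2\leq C(p+q)$.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:rate}}\label{app:rate}
\begin{IEEEproof}
Existence and uniqueness follow from Theorem \ref{thm:exist}. The change of variables $\bz\mapsto(\bA\otimes\bB)^{-1/2}\bz$ preserves $\cM_r$, the loss and all likelihood ratios. So we may assume $\kappa^{-1}\bI\preceq\bSigma_0\preceq\bI$.

Let $\bTheta_*$ minimize $L$ over $\cM_r$. A difference $\bK$ of two points of $\cS$ has $\sr(\bK)\leq3r$. Thus
\[
\|\cR(\bK)\|_*\leq\sqrt{3r}\,\|\bK\|_F\leq\kappa\sqrt{3r}\,\|\bSigma_0^{1/2}\bK\bSigma_0^{1/2}\|_F .
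\]
By duality of the nuclear and spectral norms,
\[
\zeta_s\leq\kappa\sqrt{3r}\,\Big\|\cR\Big(\sum_{t\leq s}(\bz_t\bz_t^T-\bSigma_0)\Big)\Big\|_2 .
\]
Lemma \ref{lem:op} gives $(\E\zeta_s^{2l})^{1/(2l)}\leq C_0\kappa\sqrt{rs}\,(p+q)$ for $l=p+q$ and an absolute constant $C_0\geq1$.

Set $\sqrt D=eC_0\kappa\sqrt r(p+q)$. Then $\E\zeta_s\leq\sqrt{sD}$ for all $s$, and Markov's inequality gives $\PP(\zeta_n>\sqrt{nD})\leq e^{-2(p+q)}$. Theorem \ref{thm:general} now yields (\ref{eq:oracle}). The failure probability is at most $e^{-2(p+q)}+Ce^{-cn}\leq e^{-(p+q)}$ when the constant in the sample size condition is large enough.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
\begin{IEEEproof}
By symmetry, assume $q\geq p$. Put $k=\lfloor\sqrt{r-1}\rfloor$ and $N=kq$. Then $N\leq n$ and $N^2\geq r(p^2+q^2)/8$.

At least half of the symmetric $N\times N$ sign matrices have spectral norm at most $C\sqrt N$. A greedy packing among them gives matrices $\bE_1,\dots,\bE_M$ with $\log M\geq cN^2$ and $\|\bE_a-\bE_b\|_F^2\geq cN^2$ for $a\neq b$. Place each $\bE_a$ on the coordinates $(i,j)$ with $i\leq k$, and set $\bSigma_a=\bI+\gamma\bE_a/\sqrt n$.

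For a small absolute constant $\gamma$, the eigenvalues of $\bSigma_a$ lie in $[2/3,4/3]$. The matrix $\bSigma_a^{-1}-\bI$ is supported on the same coordinates as $\bE_a$, so $\sr(\bSigma_a^{-1})\leq k^2+1\leq r$. The Kullback--Leibler divergence between any two of the $n$-sample laws is at most $C\gamma^2N^2$.

Let $L_a$ be the loss when the truth is $\bSigma_a$. The sum $L_a+L_b$ is minimized at the inverse of $(\bSigma_a+\bSigma_b)/2$. The function $\log\det$ is strongly concave on matrices with eigenvalues in $[2/3,4/3]$. Hence, for all $\bTheta$ and $a\neq b$,
\[
L_a(\bTheta)+L_b(\bTheta)\geq2\log\det\frac{\bSigma_a+\bSigma_b}{2}-\log\det\bSigma_a-\log\det\bSigma_b\geq\frac{c\gamma^2N^2}{n}.
\]
An estimate with loss below half of the last quantity therefore identifies $a$. For small $\gamma$, every test errs with probability at least $1/4$ under some $a$. This follows from Fano's inequality, or from Le Cam's two-point bound when $M$ is below an absolute constant \cite[Ch.~2]{Tsy}.
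\end{IEEEproof}

\end{document}
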